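# Inversion models with bounded parameters: a quasi-polynomial scheme for maximum likelihood from partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

For which kinds of incomplete data can one find a nearly most likely recursive inversion model, including its tree and its reference permutation? We study this question when all parameters lie in a fixed interval $[a,b]$ with $a>0$. For arbitrary partial rankings, we give a randomized quasi-polynomial algorithm whose negative log-likelihood is within a factor $1+\varepsilon$ of the optimum. With a further error of $\varepsilon$ per item and observation, it works for every class of partial orders that excludes, for some fixed $k$, a single comparison together with $k$ unrelated items. No other class closed under deletion of items has such a scheme, assuming the Small-Set Expansion Hypothesis and that NP has no randomized quasi-polynomial algorithms.

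## 1 Inversion models and incomplete observations

A *recursive inversion model* (RIM) on a set $V$ of $n$ items is a binary tree with leaves $V$ and a parameter at each internal node (Meek and Meilă, 2014). The leaves, read from left to right, form the *reference permutation* $\pi$. Let $\theta_{uv}$ be the parameter at the lowest common ancestor of $u$ and $v$. The model $M$ gives a permutation $\lambda$ the probability

$$M(\lambda)\propto \exp\Big(-\sum_{\{u,v\}\text{ inverted between }\lambda\text{ and }\pi}\theta_{uv}\Big).$$

Fix rationals $0<a\le b$. Let $\mathcal M$ be the set of all RIMs, on all trees, with parameters in $[a,b]$. For $a=b$ these are the Mallows models with parameter $a$.

An observation is a partial order $P$, identified with the set of its linear extensions. For data $P_1,\dots,P_N$, put

$$\ell(P,M)=-\log M(P),\qquad \mathcal L(M)=\sum_i\ell(P_i,M),\qquad \mathrm{OPT}=\min_{M\in\mathcal M}\mathcal L(M).$$

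We make no assumption on how the data were generated.

A *partial ranking* $\sigma=(E_1|\dots|E_K)$ is an ordered partition of $V$ into *grades*. Ratings and top-$t$ lists are examples. Building on (Huang et al., 2012), Meilă and Meek (n.d.) gave a product formula for $M(\sigma)$, and asked how much harder maximum likelihood (ML) estimation becomes when observations are partial. Their structure search has tractable steps, but no guarantee on its result.

Exact optimization is NP-hard already for Mallows models and complete data (Bartholdi et al., 1989). For Mallows models and partial rankings, the problem is Kemeny aggregation. This has a $3/2$-approximation (Ailon, 2010), and polynomial-time approximation schemes for complete rankings (Kenyon-Mathieu and Schudy, 2007) and top-$t$ lists (Mathieu and Mauras, 2020). Those algorithms minimize a known sum over pairs of items, and $\mathcal L$ has no such form in general. For arbitrary partial orders, even evaluating it is #P-hard (Lu and Boutilier, 2014).

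Let $J_k$ be the order on $k+2$ items with exactly one comparable pair. An order is *$J_k$-free* if none of its restrictions is isomorphic to $J_k$. The $J_1$-free orders are the partial rankings. Orders of width at most $k$ are $J_k$-free, and so are ratings with fewer than $k$ unrated items.

Every order has a finest partition into *components*, each lying entirely before the next. Call a component *plain* if it is an antichain, and let $m(P)$ count the items in non-plain components. Then $m(P)\le n$, and $m(P)=0$ exactly for partial rankings.

**Theorem 1** *Fix $0<a\le b$ and $k\ge1$. Given $\varepsilon\in(0,1)$ and $J_k$-free observations, a randomized algorithm running in time $\exp\big((\varepsilon^{-1}\log(2nN))^{O(1)}\big)$ returns, with probability at least $1/2$, a model $M\in\mathcal M$ with*

$$\mathcal L(M)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon\sum_i m(P_i).$$

*In particular, $\mathcal L(M)\le(1+\varepsilon)\mathrm{OPT}$ for partial rankings of arbitrary shapes.*

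A class of orders is *hereditary* if it is closed under relabeling and deleting items. Such a class either is $J_k$-free for some $k$, or contains every $J_k$.

**Theorem 2** *Fix $0<a\le b$. Assume the Small-Set Expansion Hypothesis, and that NP has no randomized quasi-polynomial algorithms. For every constant $C'$ there is an $\varepsilon>0$ such that no randomized quasi-polynomial algorithm finds $M\in\mathcal M$ with $\mathcal L(M)\le C'\,\mathrm{OPT}+\varepsilon nN$, even if every observation is a copy of $J_{n-2}$.*

Under these assumptions, a hereditary class therefore has a quasi-polynomial scheme with guarantee $(1+\varepsilon)\mathrm{OPT}+\varepsilon nN$ if and only if it omits some $J_k$.

The proof of Theorem 1 starts from the idea, due to Meilă and Meek, of completing the pairwise statistics. We complete them under the unknown optimal model (Section 3). The resulting matrix is unavailable to the algorithm, but each of its rows has a short approximate description. From this we show that all prefixes of some nearly optimal reference permutation have short descriptions (Section 4). A recursion over these descriptions finds the model (Section 5).

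## 2 The marginal likelihood of a partial order

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $a,b,k$. We discard observations with no comparisons. Let $L$ be a sufficiently large constant multiple of $\varepsilon^{-1}\log(2nN)$, rounded to an integer, and set

$$B=L^3,\quad \Lambda=B^4,\quad R=\Lambda L,\quad W=RL,\qquad T=\mathrm{OPT}+\sum_i m(P_i).$$

It suffices to achieve $\mathcal L(M)\le \mathrm{OPT}+O(T/L)$ in time $\exp(L^{O(1)})$. Polynomially many bits of precision suffice for all real arithmetic.

For $E\subseteq V$, let $M|E$ be the RIM on the induced tree and $Z(E)$ its normalizer. By (Meek and Meilă, 2014), $Z(E)$ is a product over nodes of factors $Z_{l,r}(\theta)$. Here $l,r$ count the items of $E$ under the two children, and

$$\log Z_{l,r}(\theta)=\zeta(l)+\zeta(r)-\zeta(l+r),\qquad \zeta(j)=-\sum_{i=1}^{j}\log(1-e^{-i\theta}).$$

These factors increase with $l$ and $r$, and lie in $[1,e^\kappa]$ for a constant $\kappa$. Also $\zeta(\infty)-\zeta(j)=O(e^{-aj})$.

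Summing over the orders inside the grades gives the formula of Meilă and Meek:

$$\ell(\sigma,M)=\sum_{\{u,v\}\text{ inverted}}\theta_{uv}+\log Z(V)-\sum_j\log Z(E_j).\tag{1}$$

Only pairs in different grades can be inverted, and we write $\mathrm{inv}(\sigma,\pi)$ for their number. Likewise, if $P$ puts each $E_j$ entirely before $E_{j+1}$, then

$$\ell(P,M)=\ell(\sigma,M)+\sum_j\ell(P|E_j,M|E_j),\tag{2}$$

and the orders inside the $E_j$ are conditionally independent. Finally, if $M,M'$ give the same orientation and parameter to all but $x$ pairs, then every event satisfies

$$|\ell(\cdot,M)-\ell(\cdot,M')|\le 2bx.\tag{3}$$

**Lemma 3** *For $M\in\mathcal M$ and $\sigma$ with $K$ grades, $\ell(\sigma,M)\ge c\,(\mathrm{inv}(\sigma,\pi)+K-1)$. Consequently $T\ge cN$.*

*Proof.* Condition on the grades before $E_j$, where $j<K$. Swapping the two items at the boundary after $E_j$ maps the event "the next grade is $E_j$" injectively into its complement, and loses a factor at most $e^b$. So this event has probability at most $1/(1+e^{-b})$, and $\ell\ge c(K-1)$.

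Now split (1) by nodes. The term of a node with $v$ inversions is

$$\theta v+\log Z_{l,r}-\sum_j\log Z_{l_j,r_j}.$$

It is minus the log-probability of an event about the interleaving at that node, so it is nonnegative. If $v\ge1$, this event excludes the interleaving without inversions, which has probability at least $e^{-\kappa}$. The term is then at least a positive constant. If $j$ grades meet both children, then $v\ge\binom j2$, so the term is also at least $av-\kappa(1+\sqrt{2v})$. Together these bounds give $cv$. ∎

An *ideal* of $P$ is a set closed under taking predecessors. Its *available* items are the minimal items outside it, and they determine the ideal. Let $\mathrm{dist}(\pi,P)$ be the least number of inversions between $\pi$ and an extension of $P$.

**Lemma 4** *For $J_k$-free $P$, one can compute $\ell(P,M)$, and an extension attaining $\mathrm{dist}(\pi,P)$, with $n^{O(k)}$ operations.*

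*Proof.* Suppose more than $k$ items are available. Placing one of them, $u$, cannot make a new item $v$ available, since $u<v$ and $k$ other available items would form $J_k$.

So every extension splits uniquely into steps. If at most $k$ items are available, a step places one of them. Otherwise it places all but $k$ of them, in any order. Only $n^{O(k)}$ ideals and steps occur. By (1), the likelihood is a sum over paths of products of step weights. The distance is a shortest path, with each step ordered by $\pi$. ∎

A *block model* is a RIM whose reference permutation is divided into subtrees of at most $B$ items, called *blocks*, with parameter $a$ at all nodes above them. Inside blocks, the parameters must lie on the grid $[a,b]\cap(a+\mathbb Z/(n^2L))$. The shape of the tree above the blocks does not affect the distribution.

Comparing (1) with the Mallows model on the same tree gives, for a block model,

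$$\ell(\sigma,M)=a\,\mathrm{inv}(\sigma,\pi)+h(\sigma)+\sum_{\text{blocks }\beta}g(\sigma,\beta).\tag{4}$$

The term $h\ge0$ is the Mallows normalizer term. It depends only on the grade sizes, and changes by $O(1)$ when one item changes grade. The term $g(\sigma,\beta)$ is $\ell(\sigma|\beta,M|\beta)$ minus its Mallows value. It vanishes if $\beta$ lies in one grade, and $|g|\le bB^2$ by (3).

**Lemma 5** *For every $M\in\mathcal M$ there is a random block model $M'$ such that, for all $\sigma$,*

$$\mathbb E\,\ell(\sigma,M')\le(1+O(L^{-2}))\,\ell(\sigma,M)+O(1/L).$$

*Proof.* To *sever* $M$ at a prefix $S$ of $\pi$, join $M|S$ and $M|(V\setminus S)$ by a root with parameter $a$. No $\theta_{uv}$ increases, so the change $\Delta(E)$ in $\log Z(E)$ is nonnegative. The product formula gives $\Delta(V)\le\kappa$. By (1), $\ell(\sigma,\cdot)$ increases by at most $\Delta(V)-\sum_j\Delta(E_j)\le\kappa$.

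Suppose all items within distance $2t$ of the cut lie in one grade $E$. Apart from the new root, only nodes straddling the cut contribute to $\Delta$.

- If the children of such a node meet at distance at least $t$ from the cut, the node contributes $O(e^{-at})$ to both $\Delta(V)$ and $\Delta(E)$.
- For the other straddling nodes, and for the new root, each count in the product formula is either equal for $V$ and $E$, or at least $t$ for both.

Thus $\Delta(V)-\Delta(E)=O(ne^{-at})$. This is at most $e^{-L}/n$ when $t=CL$.

At most $K-1+2\,\mathrm{inv}(\sigma,\pi)$ adjacent pairs of $\pi$ lie in different grades. Indeed, sorting $\pi$ by grade takes $\mathrm{inv}(\sigma,\pi)$ adjacent swaps, and each changes this count by at most two. By Lemma 3, only $O(L\,\ell(\sigma,M))$ cuts fail the supposition above.

Now sever at every $B$-th position, with a uniformly random offset. The expected increase is $O(L/B)\,\ell(\sigma,M)+e^{-L}$. Rounding the parameters adds at most $1/L$. ∎

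## 3 Completing the statistics

A *zone* of a $J_k$-free order $P$ is a plain component or a maximal antichain of at least $W$ items. Items that share a zone are *mates*. An item in no zone is *thin*.

For a zone $A$, let $A^-$ be the items below some member of $A$, and $A^+$ the items above some member. These three sets partition $V$. The *core* of a non-plain zone is the interval of positions $|A^-|+k+1,\dots,|A^-|+|A|-k$. The core of a plain component consists of all its positions.

**Lemma 6**

1. *In every extension, $A^-$ lies before the core of $A$ and $A^+$ after it. Every item of $A$ can occupy every core position. Different zones have disjoint cores.*
2. *For each item $v$, at most $2k$ items are incomparable with $v$ and lie in a zone not containing $v$.*
3. *At most $2k$ items of a zone lie in other zones.*

*Proof.* An item outside $A$ is comparable with some member of $A$. By $J_k$-freeness, it is incomparable with fewer than $k$ members (with none, if $A$ is plain). So $A^-$ lies entirely below $A^+$, and the first claim follows. Listing $A^-$, then $A$ in any order, then $A^+$ proves the second. If two cores met, each zone would therefore contain the other.

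For part 2, among the zones with $v\in A^-$, choose $A$ with the earliest core. An item of any of these zones can occupy a position in or after that core, so it is not in $A^-$. If it is incomparable with $v$, it is not in $A^+$ either. It is thus one of fewer than $k$ items of $A$. The zones with $v\in A^+$ are symmetric.

For part 3, let $A'$ have the last core before that of $A$. By part 1, an item of $A$ that lies in an earlier zone is in neither $A'^-$ nor $A'^+$, so it is in $A'$. Any item of $A'\setminus A$ is incomparable with all of $A\cap A'$, whence $|A\cap A'|<k$. Later zones are symmetric. ∎

Write $m=m(P)$. The number $y$ of non-plain zones is at most $2m/W$.

A *completion* of $P$ is obtained from an extension by merging each core into one grade $E_A$ and leaving all other items as singletons. The completions partition the extensions. They all have the same shape, and there are at most $m!\le e^{mL}$ of them.

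In a completion, call an item *loose* if it lies in $A\setminus E_A$ for some zone $A$. A non-plain zone contains at most $4k$ loose items, and a plain zone contains none.

Fix one completion $\sigma^0$ of each observation, known to the algorithm. For a completion $\sigma$, draw an arrow between every two non-mates, from the earlier to the later. Use the order of $\sigma$ if either item is thin, and that of $\sigma^0$ otherwise. An arrow can disagree with $\sigma$ only if its ends are incomparable and one is loose in $\sigma$ or $\sigma^0$. By Lemma 6(2), only $O(y)$ arrows disagree with $\sigma$.

Let $r(\sigma,\pi)$ count the arrows inverted by $\pi$. Put $g^\circ(\sigma,\beta)=g(\sigma,\beta)$ if $\beta$ contains two non-mates, and $g^\circ=0$ otherwise. Then $g^\circ\ne g$ only on the $O(y)$ blocks that contain a loose item.

Fix an optimal model $M^*$. Let $\nu_i$ be its conditional distribution on the completions of $P_i$, with entropy $\mathrm{Ent}(\nu_i)$. For block models define

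$$F(M)=\sum_i\Big(\mathbb E_{\sigma\sim\nu_i}\Big[a\,r(\sigma,\pi)+h(\sigma)+\sum_\beta g^\circ(\sigma,\beta)\Big]-\mathrm{Ent}(\nu_i)\Big).$$

This is a modification of the variational bound behind EM (Neal and Hinton, 1998).

Let $Q_{uv}$ be the expected total number of arrows $u\to v$. Let $Q[\pi]$ be the sum of $Q_{uv}$ over pairs with $v$ before $u$ in $\pi$. The quantity $d(u,v)=Q_{uv}+Q_{vu}$ is known to the algorithm: for $u\ne v$, it counts the observations in which $u,v$ are not mates. Set $d(u,u)=0$, and let $d(\beta)$ be the sum of $d$ over pairs in $\beta$.

Thus $F$ is a constant, plus $aQ[\pi]$, plus one term per block. The term of $\beta$ has absolute value at most $bB^2d(\beta)$.

**Lemma 7** *Some block model $M_0$ has $F(M_0)\le\mathrm{OPT}+O(T/L)$. Every block model satisfies*

$$Q[\pi]\le(2/a)F(M)+O(\Lambda T),\tag{5}$$

$$\mathcal L(M)\le F(M)+O(Q[\pi]/R+T/L).\tag{6}$$

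*Proof.* We have $\sum_i\mathbb E_{\nu_i}\ell(\sigma,M^*)=\mathrm{OPT}+\sum_i\mathrm{Ent}(\nu_i)\le LT$. Apply Lemma 5 and (4). Passing from $\mathrm{inv},g$ to $r,g^\circ$ adds $O(B^2T/W)$. This gives $M_0$.

*Proof of (5).* Consider an observation with $K$ components. A block containing two non-mates either meets a non-plain component, or consists of items from several plain components. There are at most $m$ blocks of the first kind.

Assign each block of the second kind to the first component it meets. Any two blocks assigned to the same component have an inverted arrow between them. Use $j\le\eta\binom j2+1+2/\eta$, with $\eta=a/(2bB^2)$, for the number $j$ assigned to each of the first $K-1$ components. This gives

$$\sum_\beta g^\circ(\sigma,\beta)\ge-\tfrac a2\,r(\sigma,\pi)-O(B^4)(m+K-1).$$

By (2) and Lemma 3, $K-1=O(\ell(P,M^*))$. Summing proves (5).

*Proof of (6).* We repair each completion $\sigma$. For $u\in A\setminus E_A$, say that $A$ *attracts* $u$ if $u$ is inverted with more than $R$ items of $E_A$. If a zone with core after $u$ attracts it, move $u$ forward into the grade of the last such zone. Otherwise move it backward into the grade of the first attracting zone, if there is one. Do all moves simultaneously, and call the result $\sigma'$.

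All orders consistent with $\sigma'$ extend $P$. Indeed, if $u$ moves to $E_A$ and $u<v$, then every position that $v$ can occupy is after the core of $A$. Predecessors are symmetric.

Let $v_A$ count the inversions of $\sigma$ between non-mates with an end in $E_A$. Suppose $u$ moves forward to $E_A$. Take an item outside $A$ that precedes $E_A$ in $\sigma$ and follows $u$ in $\pi$. By Lemma 6(2), it is inverted with at least $R-2k$ non-mates in $E_A$. Also, an item outside $A$ cannot change sides of $E_A$. Hence $u$ is inverted with $O(1+v_A/R)$ items that precede it in $\sigma'$. Backward moves are symmetric.

Consider any other inversion of $\sigma'$. Its later item did not move forward, and its earlier item did not move backward, so it is also an inversion of $\sigma$. Suppose its ends are mates in $A$. Either both are loose, or one stays in $E_A$ and the other is not attracted by $A$, by the choice of destinations. There are $O(R)$ such pairs per non-plain zone.

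At most $2k$ items move into each grade, and $\sum_Av_A\le2r(\sigma,\pi)+O(y)$. Therefore

$$\mathrm{inv}(\sigma',\pi)\le(1+O(1/R))\,r(\sigma,\pi)+O(Ry).$$

The moves change $h+\sum g$ by $O(B^2y)$.

A permutation consistent with $\sigma'$, together with the moved items and their old grades, determines $\sigma$. So $\sum_\sigma M(\sigma')\le e^{O(yL)}M(P)$. Jensen's inequality gives

$$\ell(P,M)\le\mathbb E_\nu\,\ell(\sigma',M)-\mathrm{Ent}(\nu)+O(yL).$$

Substitute (4) and use $\sum y\le2T/W$. ∎

The next lemma contains what we need to know about $Q$.

**Lemma 8** *For all items $u,v$ and every set $Y$ of at least $4k$ items,*

$$d(u,v)\le\frac2{|Y|}\sum_{z\in Y}\big(d(u,z)+d(v,z)\big).\tag{7}$$

*Moreover, there is a matrix $\tilde Q$ with $0\le\tilde Q\le d$ such that:*

1. *$\sum_u|\tilde Q_{uv}-Q_{uv}|\le2k\,d(v,z)$ for all $z\ne v$.*
2. *For each $u$ and $\delta\in(0,1)$, the data and some string of $O(WL^2/\delta^2)$ bits efficiently determine every $\tilde Q_{uv}$ to within $\delta\,d(u,v)$.*

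*Proof.* By Lemma 6(2), two non-mates have at most $2k$ common mates. This gives (7) for each observation, and hence for the sum.

Define row $u$ of $\tilde Q$ like that of $Q$, but direct its arrows by $\sigma^0$ in every observation where $u$ is not thin. An arrow changes only if $v$ is thin and incomparable with $u$. There are at most $2k$ such $u$ per observation, and that observation contributes $1$ to every $d(v,z)$. This proves part 1.

The only unknown part of row $u$ comes from the $N_u$ observations where $u$ is thin, and $N_u\le d(u,v)$ for $v\ne u$. Sample $O(L/\delta^2)$ of these observations, each with a completion drawn from $\nu_i$. By Hoeffding's inequality, some sample estimates all entries to within $\delta N_u$.

For each sampled completion we need only the ideal preceding $u$. Its available items form an antichain containing the thin item $u$. There are thus fewer than $W$ of them, and we list them. ∎

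## 4 Short descriptions of a good reference permutation

**Proposition 9** *In randomized time $\exp(L^{O(1)})$ one can list a family $\mathcal S$ of sets with the following property. With probability at least $1/2$, it contains all prefixes of the reference permutation of some block model $M_1$ with $\mathcal L(M_1)\le\mathrm{OPT}+O(T/L)$.*

The proof uses several known ideas: exhaustive sampling (Arora et al., 1999), recursive cuts with single-item moves (Kenyon-Mathieu and Schudy, 2007), isolation by random weights (Mulmuley et al., 1987), and sensitivity sampling (Langberg and Schulman, 2010).

*Proof.* Put

$$\gamma=1/(\Lambda L^4),\qquad s=\gamma^2/L^2,\qquad \delta=s/L,\qquad H=B/\delta.$$

We maintain an ordered partition of $V$ and a *compatible* block model, meaning that the parts are consecutive unions of blocks. Start with one part and $M_0$.

Each round splits every part $U$ with $|U|>100H$ into two parts of size at most $3|U|/4$. There are at most $4L$ rounds. We show that, with probability $1-O(L^{-2})$, a round increases $F$ by $O(T/L^2)$ and each of its splits has a description of $L^{O(1)}$ bits. In particular, $F\le2T$ throughout.

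**Step 1: perturbation.** Let $M^0$ be the current model. Draw independent $\xi_v$ with $\Pr(\xi_v=js)\propto(1-\gamma)^{|j|}$ for $j\in\mathbb Z$. Define

$$\Phi_v(M)=\sum_{u\text{ before }v}d(u,v),\qquad F_\xi=F+\sum_v\xi_v\Phi_v .$$

Let $M=M(\xi)$ minimize $F_\xi$ among compatible block models, with a fixed rule for ties. A pair ordered differently by $\pi$ and $\pi^0$ contributes $d(u,v)$ to $Q[\pi]+Q[\pi^0]$. So

$$\sum_v|\Phi_v(M)-\Phi_v(M^0)|\le2\big(Q[\pi]+Q[\pi^0]\big).\tag{8}$$

Except with probability $2ne^{-L^2}$, all $|\xi_v|\le\gamma$. In that case, optimality, (8) and (5) give $Q[\pi]=O(\Lambda T)$ and $F(M)\le F(M^0)+O(T/L^4)$. Since always $Q[\pi]\le n^2N$, we also have $\mathbb E\,Q[\pi]=O(\Lambda T)$.

Let $X_v$ be the largest value of $|\Phi_v(M')-\Phi_v(M)|$ over compatible $M'$ satisfying

$$F_\xi(M')-F_\xi(M)\le\tfrac s2\,|\Phi_v(M')-\Phi_v(M)|.\tag{9}$$

Let $M^\pm$ be the minimizers when $\xi_v$ is replaced by $\xi_v\pm s$. Optimality gives $\Phi_v(M^+)\le\Phi_v(M)\le\Phi_v(M^-)$. If $X_v$ is attained with $\Phi_v(M')=\Phi_v(M)-X_v$, then

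$$F_\xi(M)+s\Phi_v(M^+)\le F_\xi(M')+s\Phi_v(M')\le F_\xi(M)+s\Phi_v(M)-sX_v/2.$$

The other sign is symmetric. Thus $X_v\le2(\Phi_v(M^-)-\Phi_v(M^+))$.

Shifting $\xi_v$ by $s$ changes its probabilities by a factor $1+O(\gamma)$. Consequently $\mathbb EX_v\le O(\gamma)\,\mathbb E|\Phi_v(M)-\Phi_v(M^0)|$. By (8) and Markov's inequality, with probability $1-O(L^{-2})$,

$$\sum_vX_v\le T/L^2.\tag{10}$$

Fix $\xi$ for which (10) holds and all $|\xi_v|\le\gamma$.

**Step 2: estimating the cost of a move.** In a part $U$, choose a uniformly random position $t$ in the middle third. Let the *buffer* $Y$ be the union of the blocks meeting positions $t+1,\dots,t+H$. Each item lies in $Y$ with probability $O(H/|U|)$.

We will approximate the set of items before $Y$. Some $L^{O(1)}$ items will be *frozen*, meaning that the description states their side explicitly.

Treat each side of $Y$ separately. List items $u_1,u_2,\dots$, starting at the opposite end of $Y$ and moving outward through $U$. Put

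$$D_v(j)=\sum_{i\le j}d(v,u_i),\qquad \alpha_j=\sum_{i<i'\le j}d(u_i,u_{i'}),\qquad \mu_j=\sum_{\beta\subseteq\{u_1,\dots,u_j\}}d(\beta).$$

By (7), among any $4k$ items $v$, one has $D_v(j)\ge\alpha_j/(2j)$ and one has $D_v(j)\ge\mu_j/(2B)$. The integers $\alpha_j$ and $\mu_j$ first reach a new power of two at only $O(L)$ indices. Freeze the items that violate either inequality at one of these indices. Every other item satisfies, for all $j$,

$$D_v(j)\ge\alpha_j/(4j),\qquad D_v(j)\ge\mu_j/(4B).\tag{11}$$

Also freeze each block $\beta$ with $bB^2d(\beta)>\delta\mu_j/(4B)$, where $j$ is the index just before $\beta$. Each such block makes $\mu$ positive or multiplies it by at least $1+\delta/(4bB^3)$. So there are $L^{O(1)}$ of them.

For a gap $p$ outside the interior of $Y$, write $D_v(p)$ for the corresponding sum. It runs over $Y$ and the items between $Y$ and $p$. For unfrozen $v$ outside $Y$, let $p_v$ be the gap next to $v$ on the side facing $Y$. By (11),

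$$\text{dissolving the block of }v\text{ into singletons changes }F\text{ by at most }\delta D_v(p_v).\tag{12}$$

Moving $v$ forward past $u$ changes the pair terms of $F_\xi$ by

$$\varphi(v,u)=a\,(d(u,v)-2Q_{uv})+(\xi_v-\xi_u)\,d(u,v).$$

Let $f_v(p)$ be the signed sum of these changes from the left end of $Y$ to $p$. For $j\ge4k$ and unfrozen $v$, (7) and (11) give

$$d(v,u_j)\le\rho_jD_v(j),\qquad \rho_j=\frac2j+8\,\frac{\alpha_j-\alpha_{j-1}}{\alpha_j},$$

where $0/0=0$. Note that $\sum_j\rho_j=O(L)$.

Select every item of $Y$. Select each other $u_j$ independently with probability $\min(1,CL\rho_j/\delta^2)$, rounded up to a power of two. Weight each selected item by the inverse of its probability.

In the resulting estimate of $D_v(j)$, each random term is at most $\delta^2D_v(j)/(CL)$. The same holds, up to a constant, for $f_v$ with $\tilde Q$ in place of $Q$. By Bernstein's inequality and a union bound, some selection of $L^{O(1)}$ items estimates all these sums to within $O(\delta)D_v(p)$.

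Describe the selected rows by Lemma 8(2). This adds an error $O(\delta)D_v(p)$. By Lemma 8(1), using $\tilde Q$ for $Q$ adds $O(D_v(p)/H)$. We obtain estimates with

$$|\hat f_v(p)-f_v(p)|+|\hat D_v(p)-D_v(p)|=O(\delta)\,D_v(p)\tag{13}$$

for all unfrozen $v$ and all $p$.

Freeze the blocks containing selected items. Call the two ends of $Y$, and the outer ends of the other such blocks, *admissible* gaps. Each $p_v$ has the same estimates as an admissible gap on its side. All estimates at admissible gaps can be computed from the data, $\xi$, and $L^{O(1)}$ bits.

**Step 3: the split.** Call a side *allowed* for an unfrozen $v$ if it has an admissible gap $p$ such that

$$\hat f_v(p)\le\hat f_v(p')+C\delta\big(\hat D_v(p)+\hat D_v(p')\big)$$

for every admissible $p'$ on the other side.

Dissolving the block of $v$ and moving $v$ to $p'$ gives a compatible model. By the optimality of $M$, (12) and (13), the current side of $v$ is allowed when $C$ is large enough.

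Suppose the other side is allowed too, through a gap $p$. Let $x$ be the sum of $d(v,u)$ over the items between $v$ and $p$. Then $x\ge\max(D_v(p),D_v(p_v))$. Moving $v$ to $p$ changes $\Phi_v$ by $x$ in absolute value, and increases $F_\xi$ by at most $O(\delta)x\le sx/2$. By (9),

$$x\le X_v.\tag{14}$$

Form the new left part as follows. Take the frozen items before $Y$ and the unfrozen items allowed only on the left. Then add items allowed on both sides, in a fixed order, until the size equals the number of items before $Y$. This is possible because current sides are allowed. The split is balanced, and given $U$ it has a description of $L^{O(1)}$ bits.

Call an item a *mover* if its side has changed. Dissolve the blocks of the movers and put the movers at the left end of $Y$, with those assigned to the left first. The model is now compatible with the split.

By (12) and (14), the dissolutions and the reversed pairs with exactly one mover cost $O(\sum_{v\in U}X_v)$. By (7), pairs of movers have total $d$-weight at most

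$$\frac{2|U|}H\sum_{\text{movers }v}\ \sum_{z\in Y}d(v,z).\tag{15}$$

Let $I_v$ be the union of the longest intervals immediately to the left and right of $v$ that each have $d(v,\cdot)$-weight at most $X_v$. This set does not depend on $Y$, and by (14) it contains $Y$ whenever $v$ is a mover. The expectation of (15) over $Y$ is therefore $O(\sum_{v\in U}X_v)$. Choose a buffer for which (15) is at most its expectation. Summing over the parts and using (10) completes the round.

**Step 4: the list.** With probability at least $1/2$, all rounds succeed. The final model $M_1$ then has $F(M_1)\le\mathrm{OPT}+O(T/L)$. By (5) and (6), the same bound holds for $\mathcal L(M_1)$.

Each of its prefixes is specified by the splits along one path and at most $100H$ items of the last part. The algorithm draws the vectors $\xi$ for all rounds and decodes every string of the required length $L^{O(1)}$. It never needs $M^*$, $Q$ or the minimizers. ∎

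## 5 Model estimation from partial orders

It remains to search over $\mathcal S$. The difficulty is that $\mathcal L$ does not split into terms for the two sides of a cut. We construct an upper bound that does. The key fact is that an observation can be cut cheaply at a nearest ideal.

**Lemma 10** *Let $M$ be a block model on $E\subseteq V$, let $P$ be an order on $E$, and let $S$ be a prefix of $\pi$. Let the ideal $I$ minimize $|I\triangle S|$, and let $P'$ add to $P$ the requirement that $I$ come first. For an extension $\lambda$, let $z_\lambda$ be the least $|I'\triangle S|$ over prefixes $I'$ of $\lambda$. Then*

$$\ell(P',M)\le\ell(P,M)+O(B)\,\mathbb E[z_\lambda^2\mid P]+e^{-L}.$$

*Proof.* Let $\lambda'$ list $I$ and then $E\setminus I$, each in the order of $\lambda$. Let $I'$ attain $z=z_\lambda$. Call the at most $2z$ items of $(I\triangle S)\cup(I'\triangle S)$ *exceptional*, and the others *ordinary*. Ordinary items keep their relative order.

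An ordinary $v\in I$ lies in $S$. It is reversed with the set $I''\setminus I$, where $I''$ is the prefix of $\lambda$ before $v$. Since $I\cup I''$ is an ideal, at least half of this set lies outside $S$. Each reversal with an item outside $S$ removes an inversion. So these reversals do not increase the number of inversions in total.

The same holds for an ordinary $v\notin I$, using the ideal $I\cap I''$. The remaining reversals are between exceptional items, so $\mathrm{inv}(\lambda',\pi)\le\mathrm{inv}(\lambda,\pi)+2z^2$. At most $2zB$ reversed pairs lie inside blocks. Hence $M(\lambda')\ge M(\lambda)e^{-O(Bz^2)}$.

Given $\lambda'$ and $z$, there are at most $(n^2+1)^{2z}$ choices of $\lambda$. For large $C$ it follows that

$$\sum_{\lambda\in P}M(\lambda)e^{-CBz_\lambda^2}\le(1+e^{-L})M(P').$$

Jensen's inequality finishes the proof. ∎

Put $\omega=B^2L^5$ and $G=\omega^2L$. A *plan* is a binary tree of item sets with root $V$.

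- A node $U$ with $|U|\le BG$ is a leaf, and carries a block model on $U$.
- Any other node has children $U_1=U\cap S$ and $U_2=U\setminus S$, with $S\in\mathcal S$, each of size at least $|U|/4$. It also carries a *guide*. This is the order of $U$ obtained by choosing $G$ sets from $\mathcal S$ and sorting items by how many of these sets omit them, with ties in a fixed order.

Concatenating the leaves gives a block model $M$. The guides need not agree with it.

We score a plan by passing *pieces* down the tree. Each non-plain component of each observation $P$ starts as a piece at the root.

For a piece $E$ at node $U$, the $x=|E\setminus U|$ *strays* are known to lie before or after all of $U$. Form $\tilde M$ from $M|(E\cap U)$ by adding the strays at the appropriate ends, as singleton blocks in a fixed order. Form the order $\hat\pi$ on $E$ from the guide in the same way. By (3), replacing $M|E$ with $\tilde M$ changes any $\ell$ by at most $bx^2$.

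The piece is charged $bx^2$, plus an amount given by the first applicable rule.

1. *Leaf.* If $U$ is a leaf, charge $\ell(P|E,\tilde M)$.
2. *Complete.* If $x>|U|/\omega$ or $\mathrm{dist}(\hat\pi,P|E)>|U|^2/\omega^2$, take an extension $\hat\lambda$ nearest to $\hat\pi$. Charge $\ell(\hat\lambda,\tilde M)$ and stop.
3. *Cut.* Take an ideal $I$ of $P|E$ nearest to the set of items of $E$ that lie in $U_1$ or before $U$. Charge $\ell((I\,|\,E\setminus I),\tilde M)$. Pass $I$ to $U_1$ and $E\setminus I$ to $U_2$, dropping empty pieces.

These operations take polynomial time, by Lemma 4 and the minimum-cut algorithm for closures (Picard, 1976).

Let $\sigma_i$ be the partial ranking formed by the components of $P_i$. The score $\Psi$ is $\sum_i\ell(\sigma_i,M)$ plus all charges. Completing and cutting only shrink an event, so (2) gives $\Psi\ge\mathcal L(M)$ for every plan.

**The algorithm** finds a plan of minimum score and returns its model.

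Every term introduced at or above an internal node is a constant or the loss of a known partial ranking. By (4), it splits into terms for pairs and blocks. The order of a pair is fixed at the node that separates it, or in its leaf. So once the choices from the root down to $U$ are fixed, the two subtrees of $U$ can be optimized independently. The depth is at most $4L$, and each node has $\exp(L^{O(1)})$ choices. Exhaustive recursion takes time $\exp(L^{O(1)})$.

*Proof of Theorem 1.* Suppose Proposition 9 succeeds. It suffices to exhibit a plan with $\Psi\le\mathcal L(M_1)+O(T/L)$.

Use $M=M_1$. Split each $U$ at the block boundary nearest a uniformly random position in its middle third. Each boundary is chosen with probability $O(B/|U|)$. Build the guide from evenly spaced prefixes, so that it differs from $\pi$ on at most $|U|^2/G$ pairs.

Let $\mathcal L'$ be the total loss under $M$ of the observations after all completions and cuts. Let $\Xi$ be the sum, over all cut pieces, of the conditional expectations of $z_\lambda^2$ from Lemma 10.

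*Strays.* Every stray belonged to $I\triangle S$ at an earlier cut. A piece has at most $4L$ earlier cuts, and the descendants of a cut at any one level are disjoint. Also $|I\triangle S|\le z_\lambda$ for every $\lambda$. By Cauchy–Schwarz,

$$\sum_{\text{pieces}}x^2=O(L^2\Xi),\qquad\text{so}\qquad \Psi\le\mathcal L'+O(L^2\Xi).\tag{16}$$

*Cuts.* For a cut piece, $|E|\le2|U|$ and $\mathrm{dist}(\pi|E,P|E)\le3|U|^2/\omega^2$. There are at most $e^{2|U|L}$ extensions, and each has conditional probability at most $\exp(b\,\mathrm{dist}-a\,\mathrm{inv}(\lambda,\pi|E))$. Since $|U|\ge L\omega^2$, we have $\mathrm{inv}(\lambda,\pi|E)=O(|U|^2/\omega^2)$ except with probability $e^{-3L}$.

Comparing prefixes of equal size shows that $z_\lambda^2\le4\,\mathrm{inv}(\lambda,\pi|E)$. Therefore

$$\mathbb Ez_\lambda^2\le O(|U|/\omega)\,\mathbb Ez_\lambda+e^{-L}.\tag{17}$$

Fix one level and one observation, and let $P''$ be its refinement by the earlier levels. Draw a full extension $\lambda$ from $M$ conditioned on $P''$, and reorder the original plain components by $\pi$. Its restriction to each piece has the law used in (17). Lemma 3 and the entropy bound $mL$ give

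$$\mathbb E\,\mathrm{inv}(\lambda,\pi)=O(\ell(P'',M)+mL).$$

Let $S_t$ and $I_t$ be the prefixes of $\pi$ and $\lambda$ of length $t$. If a node is split at position $t$, the values $z_\lambda$ of its pieces sum to at most $|S_t\triangle I_t|$. The sum $\sum_t|S_t\triangle I_t|$ is the total displacement of the items, which is at most $2\,\mathrm{inv}(\lambda,\pi)$ (Diaconis and Graham, 1977).

Average (17) over the split positions, and sum over nodes, observations and levels. Refinement never decreases the loss, so

$$\mathbb E\,\Xi=O(BL^2/\omega)\,(\mathbb E\mathcal L'+T).\tag{18}$$

*Completions.* The orders $\hat\pi$ and $\pi|E$ differ on at most $|U|^2/G+x^2$ pairs. So $\hat\lambda$ is within twice this amount of being nearest to $\pi|E$. There are at most $e^{|E|L}$ extensions, and at most $B|E|$ pairs have a parameter other than $a$. Since $|U|>BG$, completing increases the loss by

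$$O(|U|^2/G+x^2+B|E|)=O(|U|^2/G+Bx^2).$$

The condition for completing implies $|U|^2=O(\omega^2)\,(x^2+\mathrm{dist}(\pi|E,P|E))$. By (2) and Lemma 3, these distances sum to $O(\mathcal L')$. All completions together thus cost $O(\mathcal L'/L+BL^2\Xi)$.

Adding the cost of the cuts from Lemma 10, and using (16), we get

$$\max(\Psi,\mathcal L')\le\mathcal L(M_1)+O\big(\mathcal L'/L+BL^2\Xi+T/L\big).$$

By (18) and $\omega=B^2L^5$, the error term has expectation $O((\mathbb E\mathcal L'+T)/L)$. This gives first $\mathbb E\mathcal L'=O(T)$, and then $\mathbb E\Psi\le\mathcal L(M_1)+O(T/L)$. Some plan attains this bound. ∎

## 6 Estimation from isolated comparisons

We use the following result of Raghavendra et al. (2012). There is a $c_0>0$ such that, for arbitrarily small $\eta>0$, the Small-Set Expansion Hypothesis makes it NP-hard to distinguish two cases for an edge-weighted graph on $n$ vertices:

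- some ordering of the vertices has average edge length at most $\eta n$;
- every ordering has average edge length at least $c_0\sqrt\eta\,n$.

*Proof of Theorem 2.* Round the weights to polynomial multiplicities, changing average lengths by $o(n)$. For each edge $\{u,v\}$, make two observations: the single comparison $u<v$, and the single comparison $v<u$.

Take any $M\in\mathcal M$, and suppose that $v$ precedes $u$ in $\pi$ by $j$ positions. We claim that the two observations have total loss between $cj-O(\log n)$ and $bj+O(\log n)$.

For the upper bound, severing shows that $Z(V)\le e^\kappa Z(S)Z(V\setminus S)$ for every prefix $S$. Taking the prefix that ends at $v$ bounds the loss of $v<u$ by $\kappa$. Adding an item to a set multiplies $Z$ by a factor in $[1,n]$. Apply (1) to the two-grade ranking whose first grade consists of $u$ and the items before $v$. This bounds the loss of $u<v$ by $bj+\kappa+\log n$.

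For the lower bound, if $u$ precedes $v$ in a sample, then some prefix of the sample defines a two-grade ranking with at least $j$ inversions. For each prefix size, the number of such rankings with $x$ inversions is at most the number of integer partitions of $x$, hence at most $e^{3\sqrt x}$. By Lemma 3, the probability is at most $n\sum_{x\ge j}e^{3\sqrt x-cx}$. The claim follows.

In the first case, $\mathrm{OPT}=O(N(\eta n+\log n))$. An algorithm with the stated guarantee and $\varepsilon=\eta$ would return a reference permutation of average edge length $O((C'+1)(\eta n+\log n))$. For small $\eta$ and large $n$, this is below $c_0\sqrt\eta\,n/2$. The algorithm would thus distinguish the two cases. ∎

## 7 Contributions

For RIMs with parameters in a fixed interval $[a,b]$, $a>0$, we have obtained:

1. A randomized quasi-polynomial $(1+\varepsilon)$-approximation of the negative log-likelihood for partial rankings of arbitrary shapes. It optimizes jointly over the tree, the reference permutation and the parameters.
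2. The same scheme for the marginal likelihood of all $J_k$-free observations, for fixed $k$, with an additive error $\varepsilon\sum_i m(P_i)\le\varepsilon nN$.
3. A converse for all other hereditary classes, under the assumptions of Theorem 2.

The exponents in the running time are large, and the algorithm is not meant for practical use. We have not shown that polynomial time suffices, that the additive error can be removed, or that the parameters can be allowed to approach zero or infinity.

## References

Ailon, N. (2010). Aggregation of partial rankings, p-ratings and top-m lists. *Algorithmica*, 57:284–300.

Arora, S., Karger, D., and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58:193–210.

Bartholdi, J., Tovey, C., and Trick, M. (1989). Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6:157–165.

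Diaconis, P. and Graham, R. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39:262–268.

Huang, J., Kapoor, A., and Guestrin, C. (2012). Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44:491–532.

Kenyon-Mathieu, C. and Schudy, W. (2007). How to rank with few errors. In *Proceedings of STOC*.

Langberg, M. and Schulman, L. (2010). Universal ε-approximators for integrals. In *Proceedings of SODA*.

Lu, T. and Boutilier, C. (2014). Effective sampling and learning for Mallows models with pairwise-preference data. *Journal of Machine Learning Research*, 15.

Mathieu, C. and Mauras, S. (2020). How to aggregate top-lists: approximation algorithms via scores and average ranks. In *Proceedings of SODA*.

Meek, C. and Meilă, M. (2014). Recursive inversion models for permutations. In *Advances in Neural Information Processing Systems*.

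Meilă, M. and Meek, C. (n.d.). Inversion models beyond sufficient statistics. Manuscript.

Mulmuley, K., Vazirani, U., and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113.

Neal, R. and Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272.

Raghavendra, P., Steurer, D., and Tulsiani, M. (2012). Reductions between expansion problems. In *Proceedings of the IEEE Conference on Computational Complexity*.
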